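\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Minimax Rates of One-Shot Distributed Learning\\ from One Bit Upward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-shot distributed learning with $m$ identical machines. Each machine sees $n$ i.i.d.\ convex losses on a $d$-dimensional domain and sends $B$ bits to a server, which must locate the minimizer of the expected loss. The minimax error was known up to polylogarithmic factors for $B\ge d\log(mn)$, and was conjectured to be $\tilde\Theta(m^{-1/2}+n^{-1/2})$ for constant $B$. We show that learning is impossible when $2^B\le d$, and that for every larger constant $B$ the minimax error is
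\[
\Theta\Big(m^{-(2^B-1)/(2d)}+\frac1{\sqrt{n\log m}}+\frac1n\Big).
\]
The conjecture therefore fails whenever $2^B>d+1$. For growing $B$ and $n$ at most polynomial in $m$, we determine the error up to constant factors, until it comes within an arbitrarily small power of $m$ of the centralized rate. It decays exponentially in $B$ up to $B=\log_2m$, and polynomially afterwards. Our algorithms attach signed weights to local estimates, which lets a machine act as if it had $n\min(n,\log m)$ samples. The lower bounds rest on the Borsuk--Ulam theorem and Gromov's waist inequality.
\end{abstract}

\section{Introduction}
When data is spread over a very large number of devices, communication limits what can be learned from it. In the simplest architecture, all devices run the same program and each sends one short message to a server. It is then natural to ask how the accuracy of the server depends on the length of the message.

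We study this question in the model of \citet{SSG19}. An unknown distribution $P$ generates convex functions on $[-1,1]^d$ with Lipschitz gradients, and their mean is strongly convex with minimizer $\theta^*$. Each of $m$ identical machines draws $n$ functions from $P$ and transmits $B$ bits. The server estimates $\theta^*$ from the messages. In this model we
\begin{itemize}
\item[a)] determine the minimax error, up to constant factors, for every constant $B$ and all $m$ and $n$. This settles the conjecture of \citet{SSG19} and their other questions about constant budgets (Theorem~\ref{th:const});
\item[b)] determine the minimax error, up to constant factors, as $B$ grows, for as long as communication costs a polynomial factor over the centralized rate (Theorem~\ref{th:main} and Table~\ref{tab}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{ll}
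\toprule
Number of symbols $K=2^B$ & Order of the minimax error\\
\midrule
$K\le d$ & $1$\\
$d<K\le m$ & $\displaystyle m^{-\frac{K-1}{2d}}+\frac1{K^{1/d}}\Big(\frac1{\sqrt{n\log(2m/K)}}+\frac1n\Big)$\\
$K>\max(d,m)$ & $\displaystyle \frac1{\sqrt n\,\big(m\log(2K/m)\big)^{1/d}}$\\
\bottomrule
\end{tabular}
\caption{The minimax error under the conditions of Theorem~\ref{th:main}. No logarithmic factor is hidden.}
\label{tab}
\end{table}

\subsection{Background}
A server that holds all the data has error of order $(mn)^{-1/2}$. \citet{ZDW13} showed that averaging the local empirical minimizers gives error $O((mn)^{-1/2}+n^{-1})$ when the losses have Lipschitz Hessians. The second term is a bias, and adding machines does not remove it.

\citet{SSG19} assumed only Lipschitz gradients. Their Multi-Resolution Estimator (MRE) has error $\tilde O(m^{-1/\max(d,2)}n^{-1/2})$ with $O(d\log mn)$ bits. \citet{SSG21} proved that for $B\ge d\log(mn)$ the minimax error is $\tilde\Theta\big(n^{-1/2}(mB)^{-1/d}+(mn)^{-1/2}\big)$.

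These papers contain two results for shorter messages. With $d$ bits, the error $O(m^{-1/2}+n^{-1/2})$ is attainable. With $n=1$ and constant $B$, the error does not vanish as $m\to\infty$. \citet{SSG19} conjectured that every protocol with a constant number of bits has root mean squared error $\tilde\Omega(m^{-1/2}+n^{-1/2})$. They also asked whether one bit can give vanishing error when $d>1$, and what is gained from a few more bits. We know of no earlier result that determines the rate between a constant number of bits and $\log m$ bits.

Most other work on communication-constrained estimation lets different machines use different rules that are known to the server. This includes the parametric lower bounds of \citet{BGMNW16} and the recent results on one-bit mean estimation without interaction \citep{Miao26,LS26}. With identical machines, the server learns nothing beyond the histogram of the messages. The number of symbols $2^B$ then plays the role of a dimension.

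\subsection{Our contributions}
Our results have four consequences that we wish to point out.

First, vanishing error is possible if and only if $B\ge\log_2(d+1)$. One bit is therefore not enough for any $d\ge2$, while the $d$ bits used by \citet{SSG21} are exponentially more than necessary.

Second, both terms of the conjectured bound can be beaten. For $d=1$ and $n=m^3$, two bits give error $O(m^{-3/2})$. For fixed $n$ and $m\to\infty$, one bit gives error $\Theta(1/n)$. The conjecture is correct, up to a factor $\sqrt{\log m}$, when $2^B=d+1$, and it fails by a polynomial factor when $2^B>d+1$.

Third, there is a phase transition at $B=\log_2m$ when $d\ge3$. Below it, each $d$ additional bits roughly halve the error. Above it, halving the error requires multiplying the surplus $B-\log_2m$ by about $2^d$.

Fourth, for $d\ge3$ and $n$ at most polynomial in $m$, the rate $m^{-1/d}n^{-1/2}$ of the MRE is attainable with no logarithmic loss, and $\log_2m-O(1)$ bits are necessary and sufficient for it.

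The main algorithmic step is a procedure that turns $n$ samples into a point and a signed weight. After weighting, the law of the point is a probability measure concentrated within $1/\sqrt{nq}$ of $\theta^*$. The weight is as large as $2^q$, and the server pays for it by averaging over many machines. The main step of the lower bound is to find, inside a single fiber of a continuous map determined by the protocol, a family of loss functions with large entropy.

Several ingredients have well-known sources. Unbiased estimation of an approximating polynomial is the standard way to gain a logarithm in functional estimation \citep{LNS99,CL11}. The distribution that we simulate is a Jackson-kernel version of the output of quantum amplitude estimation \citep{BHMT02}, and signed weights are familiar from quasiprobability sampling \citep{PWB15}. Folding a parameter space into a larger signal space goes back to \citet{Sha49}, and we use the snake maps of \citet{Guth07}. The hierarchy of gradient differences is that of the MRE. Our use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \citep{DHM89}. The idea that a protocol for one minimizer must reveal the gradient on a whole neighborhood is due to \citet{SSG21}.

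\subsection{Outline}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:results} describes the algorithms and states the upper and lower bounds. Section~\ref{sec:disc} discusses their scope and lists open problems. The appendices contain the proofs.

\section{Problem Definition}\label{sec:def}
Let $\Theta=[-1,1]^d$, let $P$ be a distribution over functions on $\Theta$, and put $F(\theta)=\E_{f\sim P}f(\theta)$. We fix $0<\lambda\le1/(10\sqrt d)$, as in \citet{SSG21}, and work with the class of \citet{SSG19}.

\begin{assumption}\label{ass}
The distribution $P$ has the following properties.
\begin{itemize}
\item Every sample $f$ is convex and differentiable, with $|f|\le\sqrt d$, $\|\nabla f\|\le1$, and a $1$-Lipschitz gradient.
\item $F(\theta')\ge F(\theta)+\nabla F(\theta)^T(\theta'-\theta)+\lambda\|\theta'-\theta\|^2$ for all $\theta,\theta'\in\Theta$.
\item The minimizer $\theta^*$ of $F$ is an interior point of $\Theta$.
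\end{itemize}
\end{assumption}
In particular,
\begin{equation}\label{eq:grad}
2\lambda\|\theta-\theta^*\|\le\|\nabla F(\theta)\|\le\|\theta-\theta^*\|.
\end{equation}

There are $m\ge2$ machines, each holding $n\ge1$ independent samples from $P$. A \emph{protocol} consists of two randomized rules. The first maps $n$ functions to one of $K=2^B$ symbols, and every machine applies it with its own independent coins. The second maps the $m$ symbols to an estimate $\hat\theta$. Both may depend on $m,n,K,d,\lambda$. Thus the machines are identical and carry no serial numbers. This is the model of \citet{SSG19}, as spelled out in \citet{SSG24}. Our results hold for every integer $K\ge2$.

The \emph{minimax error} $\err=\err(m,n,K)$ is the infimum of all $r$ for which some protocol satisfies $\Pr(\|\hat\theta-\theta^*\|\le r)\ge0.9$ for every $P$ in Assumption~\ref{ass}. By Markov's inequality, every protocol has worst-case expected error at least $\err/10$. We also give upper bounds for the root mean squared error.

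We write $\log$ for the binary logarithm, $\log^+=\max(\log,0)$, and $\|X\|_t=(\E\|X\|^t)^{1/t}$. The function $\clip$ truncates each coordinate to $[-1,1]$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $\lambda$, and the parameters that a statement declares fixed. The symbol $\asymp$ means equality up to such constants.

\section{Algorithms and Main Results}\label{sec:results}
We first describe the local procedure on which both of our algorithms are built. We then treat constant budgets and general budgets, and finish with the lower bounds.

\subsection{Sampling with signed weights}\label{sec:weights}
A \emph{weighted sampler} is a randomized procedure that reads samples and returns a point $Z$ with a bounded real weight $w$. We require that, for every admissible input distribution, there is a \emph{probability} measure $\mu$ with
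\[
\E[w\,\phi(Z)]=\int\phi\,d\mu\qquad\text{for all bounded measurable }\phi.
\]
We call $\mu$ the \emph{virtual law} of $Z$. Note that $\E w=1$, although $w$ may be negative. An ordinary estimator is a weighted sampler with $w=1$.

\begin{proposition}\label{prop:anchor}
Fix $t\ge2$. For every real $0<q\le n$ there is a weighted sampler that reads at most $n/2$ functions, returns $Z\in\Theta$ with $|w|\le2^q$, and has a virtual law satisfying
\[
\Big(\int\|z-\theta^*\|^t\,\mu(dz)\Big)^{1/t}\le\frac C{\sqrt{nq}}.
\]
If $q\le1$, then $w=1$.
\end{proposition}
Appendix~\ref{app:anchor} contains the proof. We build a weighted sampler for the mean of a bounded variable, and use it as the gradient oracle of projected gradient descent.

\subsection{Messages of constant length}\label{sec:const}
Fix $K>d$ and put $D=K-1$. The frequencies of the symbols give the server $D$ real numbers, each with precision about $m^{-1/2}$. To make use of all of them, we stretch $\Theta$ and fold it into a $D$-dimensional cube.

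\begin{lemma}\label{lem:fold}
Fix $D\ge d$. Let $0<\delta\le1$ and $L=\delta^{1-D/d}$. There is a map $\Psi:\Theta\to[0,1]^D$ such that, for all $\theta,\theta'\in\Theta$,
\[
c\min\{L\|\theta-\theta'\|,\delta\}\le\|\Psi(\theta)-\Psi(\theta')\|\le CL\|\theta-\theta'\|.
\]
\end{lemma}

Let $x\ge1$ be a confidence parameter, let $C_*$ be a large constant, and set
\[
q_1=\min\{n,\tfrac18\log m\},\qquad \rho_1=\frac1{\sqrt{nq_1}},\qquad \delta=C_*\max\big\{\sqrt{x/m},\ \rho_1^{d/D}\big\}.
\]
If $\delta>1$, the server returns $0$. Otherwise the algorithm is as follows.
\begin{itemize}
\item Each machine applies Proposition~\ref{prop:anchor} with $t=2$ to two disjoint parts of its sample. With parameter $1$ it obtains an unweighted pilot $Z_0$. With parameter $q_1$ it obtains $(Z,w)$. It projects $Z$ onto the ball of radius $2^{q_1}/\sqrt n$ around $Z_0$, calls the result $Z'$, and forms
\[
V=\Psi(Z_0)+w\big(\Psi(Z')-\Psi(Z_0)\big).
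\]
By Lemma~\ref{lem:fold}, $\|V\|\le\bar v$, where $\bar v=C(1+L4^{q_1}/\sqrt n)$.
\item The machine sends the symbol $k\in\{1,\dots,D\}$ with probability $(1+V_k/\bar v)/(2D)$, and the symbol $K$ otherwise.
\item From the frequencies $\hat p_k$ of the symbols, the server computes $\hat V_k=\bar v(2D\hat p_k-1)$. It returns a minimizer $\hat\theta$ of $\|\Psi(\theta)-\hat V\|$.
\end{itemize}

\begin{proposition}\label{prop:const}
Fix $K>d$. For $1\le x\le2K\log m$, with probability at least $1-e^{-x}$,
\[
\|\hat\theta-\theta^*\|\le C\Big((x/m)^{\frac{K-1}{2d}}+\frac1{\sqrt{n\log m}}+\frac1n\Big).
\]
\end{proposition}
Lemma~\ref{lem:fold} and Proposition~\ref{prop:const} are proved in Appendix~\ref{app:const}. Together with the lower bounds of Subsection~\ref{sec:lower}, they give our first main result.

\begin{theorem}\label{th:const}
Fix $K\ge2$. If $K\le d$, then $\err\ge1/2$ for all $m$ and $n$. If $K>d$, then for all $m\ge2$ and $n\ge1$,
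\[
\err\asymp m^{-\frac{K-1}{2d}}+\frac1{\sqrt{n\log m}}+\frac1n.
\]
The upper bound also holds for the root mean squared error, with $m/\log m$ in place of $m$ in the first term.
\end{theorem}

\subsection{The main algorithm}\label{sec:main}
For general $K$, define
\begin{equation}\label{eq:N}
K_*=\min(K,m),\qquad q=\min\Big\{n,\,1+\log^+\frac mK\Big\},\qquad b=1+\log^+\frac Km,\qquad N=K_*\,b\,q^{d/2}.
\end{equation}
The algorithm distributes about $K_*$ different jobs among the machines, and each job is answered with about $b$ bits. When $m>K$, many machines do the same job. This redundancy pays for weights that are exponential in $q$.

\begin{theorem}\label{th:main}
Fix $\alpha\ge1$ and $0<\gamma<1/2$. If $K>d$, $n\le m^\alpha$ and $N\le m^{d/2-\gamma}$, then
\[
\err\asymp m^{-\frac{K-1}{2d}}+\frac1{\sqrt n\,N^{1/d}},
\]
with constants that do not depend on $K$, $m$ or $n$. The upper bound also holds for the root mean squared error, with $m/\log m$ in place of $m$ in the first term.
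\end{theorem}
The condition on $N$ says that the second term exceeds the centralized rate by a factor of at least $m^{\gamma/d}$. If $d\ge3$ and $m$ is large, it holds for every $B$ up to any fixed power of $\log m$. Since $N\ge cm$ holds exactly when $K\ge c'm$, we obtain the following.

\begin{corollary}
Let $d\ge3$ and $n\le m^\alpha$. The error $O(m^{-1/d}n^{-1/2})$ is attainable if and only if $B\ge\log m-O(1)$.
\end{corollary}

We now describe the algorithm for $K_*$ larger than a constant. Let $\epsilon=\gamma/(4d(d+5))$ and let $c_1\le1$ be a small constant. Let $J$ be the largest integer with $2^{Jd}\le c_1K_*b$, and put
\[
\rho=\frac1{\sqrt{nq}},\qquad h=2^{-J}\rho,\qquad h_j=2^jh,\qquad R_j=\lceil2^{J-j+\epsilon j}\rceil\qquad(0\le j\le J).
\]
The \emph{cells} of level $j$ are the cubes $h_j(v+[0,1)^d)$, $v\in\Z^d$. The \emph{color} of a cell is its index $v$ modulo $2R_j+1$. The level-$j$ \emph{window} of a point $z$ consists of the cells whose index differs from that of the cell of $z$ by at most $R_j$ in each coordinate. A window has exactly one cell of each color, and it covers the ball of radius $2^{\epsilon j}\rho$ around $z$.

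For a cell $I$, let $x_I$ be the point of $\Theta$ nearest to its center, and let $I'$ be the cell of the next level that contains $I$. Define
\[
\Delta_I(f)=\begin{cases}\nabla f(x_I)-\nabla f(x_{I'}),&j<J,\\ \nabla f(x_I),&j=J,\end{cases}
\qquad
\tau_j=\begin{cases}\sqrt d\,h_j,&j<J,\\ 2^{2\epsilon J}q\rho,&j=J.\end{cases}
\]
The pairs (color, coordinate) of level $j$ are divided in advance into $\ell_j=\lceil d(2R_j+1)^d/\lfloor b\rfloor\rceil$ \emph{bundles} of at most $\lfloor b\rfloor$ pairs each. Let $\pi_0,\dots,\pi_J$ be proportional to $2^{-\epsilon j}$, with sum $1/2$.

Each machine sends one of two kinds of messages.
\begin{itemize}
\item \emph{Coarse message.} With probability $1/2$, the machine runs the algorithm of Subsection~\ref{sec:const} on $K_1=\lceil2d(\alpha+1)\rceil+1$ reserved symbols. That algorithm is tuned for $m_1=\lfloor m/4\rfloor$ machines and $x=K_1\log m_1$.
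\item \emph{Fine message.} With probability $\pi_j$, the machine picks a uniformly random bundle of level $j$ and sends its name. It obtains $(Z,w)$ from its first $\lfloor n/2\rfloor$ functions by Proposition~\ref{prop:anchor}, with parameter $\epsilon q$ and $t=d+3+2/\epsilon$. Thus $|w|\le\bar w:=2^{\epsilon q}$. Let $\hat F$ be the average of its other functions. For each pair (color, $l$) in the bundle, it finds the cell $I$ of that color in the window of $Z$, and appends a random sign with mean
\[
\frac w{\bar w}\,\clip\big(\Delta_I(\hat F)_l/\tau_j\big).
\]
\end{itemize}
A fine message does not say where its window is. The server resolves this ambiguity with the coarse messages. It computes a coarse estimate $\bar\theta$ from the first $m_1$ of them, and sets $\bar\theta=0$ if there are fewer. For each level, color and coordinate, it adds the signs received and multiplies the sum by $\bar w\tau_j\ell_j/(m\pi_j)$. Let $\hat\Delta_j(\theta)\in\R^d$ be the result for the color of the level-$j$ cell of $\theta$, and put
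\[
\hat g(\theta)=\sum_{j=0}^J\hat\Delta_j(\theta).
\]
The output minimizes $\|\hat g\|$ over the points of $h\Z^d\cap\Theta$ within distance $(C_1+\sqrt d)\rho$ of $\bar\theta$, for a suitable constant $C_1$.

\begin{proposition}\label{prop:main}
Under the conditions of Theorem~\ref{th:main}, there is a constant $K_0$ with the following property. If $K_*\ge K_0$, the algorithm uses at most $K$ symbols and $\|\hat\theta-\theta^*\|_2\le Cn^{-1/2}N^{-1/d}$.
\end{proposition}
The proof is in Appendix~\ref{app:main}. At the finest level, a window misses the relevant cell with constant virtual probability, but a miss costs only $O(h)$. At coarser levels a miss costs more, and the slowly widening windows make it much rarer. This is why no logarithm is lost.

\subsection{Lower bounds}\label{sec:lower}
The lower bounds need no relation between $m$, $n$ and $K$. The first group already holds for quadratic losses.

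\begin{proposition}\label{prop:lower}
\emph{(a)} If $K\le d$, then $\err\ge1/2$. \emph{(b)} For fixed $K$, $\err\ge c\,m^{-(K-1)/(2d)}$. \emph{(c)} For all $K$, $\err\ge\frac14(mn)^{-1/2}$.
\end{proposition}

\begin{theorem}\label{th:lower}
For all $m\ge2$, $n\ge1$ and $K\ge2$, we have $\err\ge c\,n^{-1/2}N^{-1/d}$, where $N$ is given by \eqref{eq:N} and $c$ depends only on $d$.
\end{theorem}
These are proved in Appendices~\ref{app:lower1} and~\ref{app:lower2}. We add many small bumps to a quadratic, and let a noisy linear term select the bump that contains the minimizer. The law of a message depends on the bumps essentially through $O(Kq^d)$ continuous functionals. The waist inequality gives a level set of these functionals on which the bumps are still almost arbitrary. On that set the messages carry too little information to reveal most of the bumps. Appendix~\ref{app:final} deduces Theorems~\ref{th:const} and~\ref{th:main}.

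\section{Discussion}\label{sec:disc}
We have found the minimax error of one-shot learning with identical machines, from one bit until the centralized rate is nearly reached. The conjectured barrier $n^{-1/2}$ is the accuracy of a single machine. It is not a barrier for an average over machines, because bias can be exchanged for variance.

The same arguments show how far any bias correction can improve the averaging method under Assumption~\ref{ass}. The smallest worst-case bias of an $\R^d$-valued statistic of $n$ samples is $\Theta(1/n)$. The statistic $wZ$ of Proposition~\ref{prop:anchor}, with $q=n$, attains it. The argument of Appendix~\ref{app:poly}, applied to the mean of the statistic, shows that it cannot be improved.

The lower bounds for $B<\log m$ depend on the machines being identical. In the main algorithm, the choice of a job is independent of the data. If each machine shared its own seed with the server, the name of the job would not have to be sent. A constant number of bits would then give error $O(m^{-1/d}n^{-1/2})$ for $d\ge3$ and $n\le m^\alpha$. So the conjecture also fails in that stronger model. We do not know the rate when identical machines share one common random string.

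Three gaps remain in the present model. When $N>m^{d/2-\gamma}$, applying Theorem~\ref{th:main} to a smaller alphabet shows that the error is within a factor $O(m^{\gamma/d})$ of $(mn)^{-1/2}$, but we do not determine it up to constants. For growing $K$, our upper bound requires $n$ to be at most polynomial in $m$. Finally, our constants depend on $d$, and the rate when $d$ grows with $m$ and $n$ is open.

\newpage
\section*{\centering\huge Appendices}
\appendix

\section{Proof of Proposition~\ref{prop:anchor}}\label{app:anchor}
Weighted samplers can be composed. Suppose that one sampler returns $(Z_1,w_1)$ with virtual law $\mu$. Suppose that a second one, run on fresh samples with parameters that depend on $Z_1$, returns $(Z_2,w_2)$ with virtual law $\nu_{Z_1}$. Conditioning on $(Z_1,w_1)$ gives
\[
\E[w_1w_2\,\phi(Z_1,Z_2)]=\iint\phi(z_1,z_2)\,\nu_{z_1}(dz_2)\,\mu(dz_1).
\]
So we may multiply the weights and analyze a sequential procedure as if each output had been drawn from its virtual law.

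\begin{lemma}\label{lem:mean}
Fix $t\ge2$, and let $0<q\le k$ be real. There is a weighted sampler that reads at most $k$ i.i.d.\ variables in $[-1,1]$ with unknown mean $y$, has $|w|\le2^q$, and returns $Y$ with $\|Y-y\|_t\le C/\sqrt{kq}$ under the virtual law. If $q<4$, then $w=1$.
\end{lemma}

\noindent\emph{Proof.} If $q<4$, return the mean of $\lfloor k\rfloor$ variables, or $0$ if $k<1$. The error is at most $C/\sqrt k\le2C/\sqrt{kq}$. Now let $q\ge4$ and $s=\lfloor q/4\rfloor$. By randomized rounding, we may assume that the variables are signs.

\emph{Step 1: accuracy $1/s$ from $s$ signs.} Suppose that we have $s$ independent signs with mean $z=\cos\vartheta$. There is a probability density on $[-\pi,\pi]$ of the form
\[
\mathcal J(u)=\frac1{2\pi}\Big(1+2\sum_{j=1}^sc_j\cos ju\Big)\qquad\text{with}\qquad\int_{-\pi}^\pi|u|^t\mathcal J(u)\,du\le Cs^{-t}.
\]
Indeed, take the Jackson kernel, proportional to $(\sin(\ell u/2)/\sin(u/2))^{2r}$, with $r=\lceil t/2\rceil+1$ and $\ell=\lfloor s/r\rfloor+1$ \citep[Chapter~7]{DL93}. This function has degree $r(\ell-1)\le s$, has integral at least $c\ell^{2r-1}$, and is at most $\min(\ell,\pi/|u|)^{2r}$. These facts give the moment bound. Since $\mathcal J$ is a density, $|c_j|\le1$.

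Let $T_j$ be the Chebyshev polynomial, so that $T_j(z)=\cos j\vartheta$. Replace each monomial $z^i$ in $T_j$ by the product of the first $i$ signs. This gives an unbiased estimate $\hat T_j$ of $T_j(z)$. The recurrence $T_{j+1}=2zT_j-T_{j-1}$ shows that the absolute values of the coefficients sum to at most $3^j$, so $|\hat T_j|\le3^j$. Draw $U$ uniformly from $[-\pi,\pi]$ and return
\[
\hat z=\cos U,\qquad w=1+2\sum_{j=1}^sc_j\cos(jU)\,\hat T_j.
\]
Then $|w|\le3^{s+1}\le2^{4s}\le2^q$, and $\E[w\mid U]=\pi\big(\mathcal J(U-\vartheta)+\mathcal J(U+\vartheta)\big)$. So the virtual law of $U$ is that of $\pm\vartheta+U'$ modulo $2\pi$, with a fair sign and $U'\sim\mathcal J$. Under this law $\|\hat z-z\|_t\le\|U'\|_t\le C/s$.

\emph{Step 2: amplification by blocks.} Let $v=\lfloor k/(2s)\rfloor$. Let $y_0$ be the mean of $sv$ signs, and divide another $sv$ signs into $s$ blocks of size $v$. Turn a block with sum $S$ into a single sign with conditional mean
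\[
\psi(S)=\clip\Big(\frac{S-vy_0}{10\sqrt v}\Big).
\]
Given $y_0$, these $s$ signs are i.i.d.\ with mean $H(y)$, where $H$ is a known polynomial. If $S'$ is a sum of $v-1$ signs with mean $y$, then
\[
H'(y)=\frac v2\,\E\big[\psi(S'+1)-\psi(S'-1)\big]\ge\frac{\sqrt v}{10}\Pr\big(|S'-vy_0|\le10\sqrt v-1\big).
\]
Let $I_0=\{y\in[-1,1]:|y-y_0|\le v^{-1/2}\}$. For $y\in I_0$, the last event contains $\{|S'-\E S'|\le7\sqrt v\}$. By Chebyshev's inequality, $H'\ge\sqrt v/20$ on $I_0$.

Apply Step 1 to the $s$ new signs, and return the point $Y\in I_0$ that minimizes $|H(Y)-\hat z|$. If $y\in I_0$, then $|Y-y|\le40|\hat z-H(y)|/\sqrt v$. Otherwise $|Y-y|\le2|y_0-y|\le2\sqrt v\,|y_0-y|^2$. By Hoeffding's inequality $\|y_0-y\|_{2t}^2\le C/(sv)$. So, under the virtual law,
\[
\|Y-y\|_t\le\frac C{s\sqrt v}\le\frac C{\sqrt{kq}}.\tag*{$\square$}
\]

We now prove the proposition. Let $\Pi$ be the projection onto $\Theta$. The map $\nabla F$ is $1$-Lipschitz and $2\lambda$-strongly monotone. Hence $\theta\mapsto\Pi(\theta-2\lambda\nabla F(\theta))$ fixes $\theta^*$ and is a contraction with factor $\beta_0=\sqrt{1-4\lambda^2}$. Put $\beta=(1+\beta_0)/2$ and $a_i=(1-\beta)\beta^i/(2d)$. Choose $T$ with $\beta_0^T\le1/n$.

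Start at $0$ and iterate this map, numbering the steps $i=T,T-1,\dots,0$. In step $i$, replace each partial derivative of $F$ by the output of Lemma~\ref{lem:mean}, run on fresh functions with parameters $a_in$ and $a_iq$. Let $Z$ be the last iterate and $w$ the product of all the weights. Since $d\sum_ia_i\le1/2$, at most $n/2$ functions are read and $|w|\le2^q$. If $q\le1$, all weights are $1$. Under the virtual law, Minkowski's inequality gives
\[
\|Z-\theta^*\|_t\le\beta_0^{T+1}\sqrt d+\sum_{i=0}^T\beta_0^i\,\frac C{a_i\sqrt{nq}}\le\frac C{\sqrt{nq}},
\]
because $\beta_0<\beta$ and $q\le n$. This proves Proposition~\ref{prop:anchor}.

\section{Proofs of Lemma~\ref{lem:fold} and Proposition~\ref{prop:const}}\label{app:const}
\emph{Proof of Lemma~\ref{lem:fold}.} We first fold a rectangle $[0,a]\times[0,a']$ with $a\le1\le a'$. Let $\Gamma:\R\to\R^2$ be the unit-speed curve made of horizontal segments of length $1$, stacked at vertical distance $8a$ and joined by semicircles, alternately on the right and on the left. Let $\nu$ be its continuous unit normal, and put $\chi(u,v)=\Gamma(v)+u\,\nu(v)$.

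The map $\chi$ is a homeomorphism from $[-2a,2a]\times\R$ onto the $2a$-neighborhood of the curve. It is piecewise smooth, and the singular values of its derivative lie in $[1/2,3/2]$. If two points of $\chi([0,a]\times\R)$ are within distance $a$, the segment between them stays in that neighborhood and can be pulled back. Hence, on $[0,a]\times[0,a']$,
\[
\min\{\tfrac12\|z-z'\|,a\}\le\|\chi(z)-\chi(z')\|\le\tfrac32\|z-z'\|.
\]
The image has width $O(1)$ and height $O(aa')$. After a translation and a scaling by an absolute constant, it lies in $[0,1]\times[0,aa']$.

Now embed $\Theta$ in the box $[0,L]^d\times[0,\delta]^{D-d}$ by a similarity of ratio $L/2$. This box has volume $1$. Unless it is the unit cube, it has a side $a<1$ and a side $a'>1$. Fold these two coordinates and leave the others unchanged. The new box has volume $1$, has at least one more side equal to $1$, and has no side shorter than $\delta$. After at most $D$ folds we reach $[0,1]^D$. Each fold is $C$-Lipschitz and maps points at distance $r$ to points at distance at least $c\min(r,\delta)$. Both properties are preserved by at most $D$ compositions. \hfill$\square$

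\medskip\noindent\emph{Proof of Proposition~\ref{prop:const}.} It suffices to show that $\|\hat\theta-\theta^*\|\le C\delta^{D/d}$. This is trivial if $\delta>1$, so let $\delta\le1$. The constants below do not depend on $C_*$.

Since $w$ is independent of $Z_0$ and has mean $1$, we have $\E V=\E[w\Psi(Z')]$. This is the mean of $\Psi(Z')$ under the virtual law of $(Z_0,Z)$. With $r=2^{q_1}/\sqrt n$,
\[
\|Z'-Z\|=(\|Z-Z_0\|-r)^+\le\|Z-Z_0\|^2/r.
\]
By Proposition~\ref{prop:anchor} and $q_1\ge1/8$, the virtual mean of the right side is at most $C/(nr)\le C\rho_1$. The virtual mean of $\|Z-\theta^*\|$ is also at most $C\rho_1$. Hence $\|\E V-\Psi(\theta^*)\|\le CL\rho_1$.

The vector $\hat V$ is an average of $m$ independent vectors with mean $\E V$ and norm at most $C\bar v$. By Hoeffding's inequality, with probability at least $1-e^{-x}$,
\[
\|\hat V-\E V\|\le C\bar v\sqrt{x/m}\le C\big(\sqrt{x/m}+L\rho_1\big).
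\]
Here we used $4^{q_1}\le m^{1/4}$ and $\sqrt{xq_1}\le Cm^{1/4}$. By the choice of $\delta$, both $\sqrt{x/m}$ and $L\rho_1=\delta\cdot\rho_1\delta^{-D/d}$ are at most $\delta/C_*$. On the above event, therefore,
\[
c\min\{L\|\hat\theta-\theta^*\|,\delta\}\le\|\Psi(\hat\theta)-\Psi(\theta^*)\|\le2\|\hat V-\Psi(\theta^*)\|\le C\delta/C_*.
\]
For large $C_*$ this forces $\|\hat\theta-\theta^*\|<\delta/L=\delta^{D/d}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
We count the symbols, bound the bias and the fluctuation of $\hat g$ near $\theta^*$, and then analyze the output. Take $K_0\ge1/c_1$, so that $J\ge0$. By the definition of $J$,
\begin{equation}\label{eq:J}
h\le Cn^{-1/2}N^{-1/d},\qquad 2^J\le N^{1/d}\le m^{1/2-\gamma/d},\qquad \ell_j\le1+C\,2^{(J-j+\epsilon j)d}/b.
\end{equation}

\paragraph{Number of symbols.} We have $J\le\log K_*$. This follows from $b=1$ if $K\le m$, and from \eqref{eq:J} otherwise. Also $2^b=2K/K_*$. So the number of symbols is at most
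\[
K_1+2^b\sum_j\ell_j\le K_1+\frac{2K}{K_*}\big(1+\log K_*+Cc_1K_*\big),
\]
where $C$ depends only on $d$. This is at most $K$ when $c_1$ is small and $K_0$ is large.

\paragraph{The coarse estimate.} With probability $1-e^{-cm}$ there are at least $m_1$ coarse messages. We have $\rho\ge1/n\ge m^{-\alpha}$ and $q\le\log m$. So Proposition~\ref{prop:const} gives a constant $C_1$ such that the event $E_0=\{\|\bar\theta-\theta^*\|\le C_1\rho\}$ satisfies
\begin{equation}\label{eq:E0}
1-\Pr(E_0)\le Cm^{-K_1}\le Ch^2.
\end{equation}
The last step uses $h\ge m^{-\alpha-1/2}$.

Let $\mathcal G$ be the set of points of $h\Z^d\cap\Theta$ within distance $(2C_1+\sqrt d)\rho$ of $\theta^*$. We claim that
\begin{equation}\label{eq:point}
\|\hat g(\theta)-\nabla F(\theta)\|_t\le Ch\qquad\text{for all }\theta\in\mathcal G.
\end{equation}

\paragraph{Bias.} Fix $\theta\in\mathcal G$. Let $I_j$ be its level-$j$ cell, and let $I_j(z)$ be the cell of the same color in the window of $z$. Let $z$ be drawn from the virtual law of $Z$, independently of $\hat F$. Since $(Z,w)$ and $\hat F$ use different samples,
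\[
\E\hat\Delta_j(\theta)=\E\big[\tau_j\clip\big(\Delta_{I_j(z)}(\hat F)/\tau_j\big)\big].
\]
Proposition~\ref{prop:anchor} gives $\|z-\theta\|_t\le C\rho$. We have $I_j(z)=I_j$ unless $\|z-\theta\|>2^{\epsilon j}\rho$, and this has probability at most $C2^{-\epsilon jt}$. Recall that $\epsilon(t-2)\ge2$.

For $j<J$, the Lipschitz condition gives $\|\Delta_I(f)\|\le\tau_j$ for every cell, so no clipping occurs. Hence
\[
\|\E\hat\Delta_j(\theta)-\Delta_{I_j}(F)\|\le C\tau_j2^{-\epsilon jt}\le Ch2^{-j}.
\]
For $j=J$, we have $\|x_{I_J(z)}-z\|\le C2^{\epsilon J}\rho$. By \eqref{eq:grad} and Hoeffding's inequality,
\[
\|\nabla\hat F(x_{I_J(z)})\|_t\le C2^{\epsilon J}\rho+Cn^{-1/2}\le C2^{\epsilon J}\sqrt q\,\rho.
\]
So clipping changes the mean by at most $C(2^{\epsilon J}\sqrt q\,\rho)^t/\tau_J^{t-1}\le C\rho2^{-\epsilon J(t-2)}\le Ch$. Without clipping, the mean is $\E\nabla F(x_{I_J(z)})$. When $I_J(z)\ne I_J$, we have $\|x_{I_J(z)}-x_{I_J}\|\le C\|z-\theta\|$. So this mean differs from $\Delta_{I_J}(F)$ by at most
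\[
C\,\E\big[\|z-\theta\|\,\mathbf 1\{\|z-\theta\|>2^{\epsilon J}\rho\}\big]\le C\rho2^{-\epsilon J(t-1)}\le Ch.
\]
The sum $\sum_j\Delta_{I_j}(F)$ telescopes to $\nabla F(x_{I_0})$, which is within $\sqrt d\,h$ of $\nabla F(\theta)$. Therefore $\|\E\hat g(\theta)-\nabla F(\theta)\|\le Ch$.

\paragraph{Fluctuation.} Each machine independently contributes a sign to a given coordinate of $\hat\Delta_j(\theta)$ with probability $\pi_j/\ell_j$. We have $\pi_j\ge c2^{-\epsilon j}$, so \eqref{eq:J} gives $\ell_j/\pi_j\le C(2^{\epsilon J}+K_*)\le Cm$. The expected number of signs is thus bounded below by a constant, and Bernstein's inequality yields
\[
\|\hat\Delta_j(\theta)-\E\hat\Delta_j(\theta)\|_t\le C\bar w\tau_j\sqrt{\ell_j/(m\pi_j)}.
\]
Put $\epsilon'=(d+3)\epsilon\le1/4$. Since $\tau_j\le Cq2^{(1+2\epsilon)j}h$, the sum over $j$ is at most
\[
\frac{C\bar wqh}{\sqrt m}\sum_{j=0}^J2^{(1+\epsilon')j}\Big(1+\frac{2^{(J-j)d/2}}{\sqrt b}\Big)\le\frac{C\bar wqh}{\sqrt m}\Big(2^{(1+\epsilon')J}+\sqrt{K_*}\Big).
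\]
Here we bounded two geometric sums, whose ratios differ from $1$, by their first and last terms. Next, $\bar wq\le C2^{2\epsilon q}\le C(m/K_*)^{2\epsilon}$. By \eqref{eq:J}, the right side is at most
\[
Ch\big(m^{2\epsilon+\epsilon'-\gamma/d}+(K_*/m)^{1/2-2\epsilon}\big)\le Ch.
\]
This proves \eqref{eq:point}.

\paragraph{The output.} Let $\theta^\circ\in\mathcal G$ be within $\sqrt d\,h$ of $\theta^*$, and write $\zeta(\theta)=\|\hat g(\theta)-\nabla F(\theta)\|$. On $E_0$, the server searches a subset of $\mathcal G$ that contains $\theta^\circ$. If it returns $\theta$, then \eqref{eq:grad} gives
\[
2\lambda\|\theta-\theta^*\|\le\zeta(\theta)+\zeta(\theta^\circ)+\sqrt d\,h.
\]
By \eqref{eq:point} and Markov's inequality, this has probability at most $C(h/\|\theta-\theta^*\|)^t$. Using \eqref{eq:E0} and $t\ge d+3$, we obtain
\[
\E\|\hat\theta-\theta^*\|^2\le Ch^2+\sum_{\theta\in h\Z^d}\|\theta-\theta^*\|^2\min\Big\{1,\frac{Ch^t}{\|\theta-\theta^*\|^t}\Big\}\le Ch^2.
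\]
Proposition~\ref{prop:main} now follows from \eqref{eq:J}.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower1}
We use the following two-point principle. Suppose that two distributions have minimizers at distance $2r$, and that the laws of the $m$ messages under them are within total variation distance $1/2$. Then the protocol cannot have error below $r$ with probability $0.9$ under both. We also use the Borsuk--Ulam theorem: a continuous map from the unit sphere of a norm on $\R^M$ to $\R^{M-1}$ takes the same value at some pair of opposite points.

For $y\in[-1,1]^d$, let $\xi$ be a vector of independent signs with mean $y$, and let
\[
f(\theta)=\frac1{4\sqrt d}\big(\|\theta\|^2-\xi^T\theta\big).
\]
Assumption~\ref{ass} holds, and $\theta^*=y/2$. For any protocol, the law $p(y)\in\R^K$ of one message is a polynomial in $y$.

(a) The vector $p(y)$ is determined by $K-1\le d-1$ of its coordinates. So there is a Euclidean unit vector $y$ with $p(y)=p(-y)$. The two minimizers are at distance $1$.

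(b) The vector $\sqrt{p(y)}$ lies on the unit sphere of $\R^K$. This sphere can be covered by $Cm^{(K-1)/2}$ sets of diameter at most $1/(2\sqrt m)$. By the pigeonhole principle, one set contains $\sqrt{p(y)}$ and $\sqrt{p(y')}$ for two points with $\|y-y'\|\ge cm^{-(K-1)/(2d)}$. The Hellinger affinity of $p(y)$ and $p(y')$ is at least $1-1/(8m)$. Their $m$-fold products are therefore within total variation distance $\sqrt{1-(1-1/(8m))^{2m}}\le1/2$.

(c) Take $y=\pm e_1/(2\sqrt{mn})$. The two laws of the entire data are within total variation distance $\sqrt{1-(1-1/(4mn))^{mn}}\le1/2$. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower2}
In this appendix, constants depend only on $d$ and information is measured in nats. We fix a protocol.

\subsection{The hard family}
Let $\psi$ be a smooth function with compact support in the open unit ball, such that $\psi(z)=z_1$ for $\|z\|\le1/2$. Choose $c_0>0$ so that $c_0|\psi|$, $c_0\|\nabla\psi\|$ and $c_0\|\nabla^2\psi\|$ are at most $1/4$. Let $0<r_0\le1/5$, and let $M$ be the $d$th power of an integer. Divide $[-r_0,r_0]^d$ into $M$ equal cubes, let $\mathcal A$ be the set of their centers, and put $h=r_0M^{-1/d}$. For $y\in[-1,1]^d$ and $\sigma\in[-1,1]^{\mathcal A}$, define
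\[
f_{y,\sigma}(\theta)=\frac1{2\sqrt d}\Big[\frac12\|\theta\|^2-\frac12y^T\theta-c_0h^2\sum_{a\in\mathcal A}\sigma_a\,\psi\Big(\frac{\theta-a}h\Big)\Big].
\]
The bumps have disjoint supports, so the Hessian of the bracket has eigenvalues in $[3/4,5/4]$. It follows that $f_{y,\sigma}$ meets the bounds and the strong convexity condition of Assumption~\ref{ass}.

Let $P_{y,\sigma}$ be the law of $f_{\xi,\xi'}$, where all coordinates of $\xi$ and $\xi'$ are independent signs, with $\E\xi=y$ and $\E\xi'=\sigma$. Its expected loss is $f_{y,\sigma}$. For $y=2a$ with $a\in\mathcal A$, the gradient vanishes at the interior point
\begin{equation}\label{eq:min}
\theta^*=a+c_0h\sigma_ae_1.
\end{equation}
Let $p(y,\sigma)\in\R^K$ be the law of one message under $P_{y,\sigma}$. It is a polynomial of degree at most $n$ in each variable.

\subsection{The case $1+\log^+(m/K)>n$}\label{app:poly}
Here $q=n$ and $N=Kn^{d/2}$. Take $r_0=1/5$ and the smallest admissible $M>K(n+1)^d$. The polynomial $p(\cdot,\sigma)$ has $K(n+1)^d$ coefficients, and they are continuous in $\sigma$. By the Borsuk--Ulam theorem, there is a $\sigma$ with $\|\sigma\|_\infty=1$ such that $p(y,\sigma)=p(y,-\sigma)$ for \emph{all} $y$.

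Choose $a$ with $|\sigma_a|=1$. The messages have the same law under $P_{2a,\sigma}$ and $P_{2a,-\sigma}$. By \eqref{eq:min} and the two-point principle,
\[
\err\ge c_0h\ge\frac c{nK^{1/d}}=c\,n^{-1/2}N^{-1/d}.
\]

\subsection{The case $q=1+\log^+(m/K)\le n$}
We use the Gaussian waist inequality of \citet{Gro03}; see also \citet{Kla17}.

\begin{lemma}[Gromov]\label{lem:waist}
Let $1\le\ell\le M$, and let $W$ and $W_\ell$ be standard Gaussian vectors in $\R^M$ and $\R^\ell$. Every continuous map from $\R^M$ to $\R^\ell$ has a fiber $\mathcal F$ such that $\Pr(\dist(W,\mathcal F)\le r)\ge\Pr(\|W_\ell\|\le r)$ for all $r>0$. In particular, $\E\dist(W,\mathcal F)^2\le\ell$.
\end{lemma}

Take $r_0=\frac15\sqrt{q/n}$ and the smallest admissible $M\ge C_2K_*bq^d$, for a large constant $C_2$. Then $h\asymp n^{-1/2}N^{-1/d}$. Suppose that the protocol has error less than $c_0h/100$ with probability at least $0.9$, for every $P$. We derive a contradiction. The constants $C$ below do not depend on $C_2$.

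\paragraph{Step 1: a Gaussian description.} Let $\varphi$ be the standard Gaussian density on $\R^d$, and let $G,G'$ be independent standard Gaussian vectors. For $u\in\R^d$, generate the $n$ vectors $\xi$ of a machine as the coordinatewise signs of $n$ independent $\mathcal N(u/\sqrt{2n},I)$ vectors. Their mean $y(u)$ has coordinates $2\Phi(u_l/\sqrt{2n})-1$, where $\Phi$ is the normal distribution function. Let $\mathcal U=[-\sqrt q,\sqrt q]^d$. Since $2\Phi(x)-1\ge0.6x$ on $[0,1/\sqrt2]$, every $a\in\mathcal A$ has a point $u_a\in\mathcal U$ with $y(u_a)=2a$.

The sum of the $n$ Gaussian vectors, multiplied by $\sqrt{2/n}$, is sufficient for $u$ and has the law of $u+G+G'$. So there is a Markov kernel $\kappa_\sigma(k\mid x)$, polynomial in $\sigma$, with
\[
p(y(u),\sigma)_k=\E\,\kappa_\sigma(k\mid u+G+G').
\]

\paragraph{Step 2: one table serves every $a$.} Define the probability density
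\[
g(z)=\frac1S\sup_{u\in\mathcal U}\varphi(z-u)=\frac{e^{-\dist(z,\mathcal U)^2/2}}{S(2\pi)^{d/2}},\qquad S=\big(1+\sqrt{2q/\pi}\big)^d.
\]
If $Z\sim g$, then $\dist(Z,\mathcal U)$ is stochastically dominated by $\|G\|$. Draw $Z\sim g$, put $X=Z+G'$, and draw $Y\sim\kappa_\sigma(\cdot\mid X)$. Let $Q_\sigma$ be the law of $(Z,Y)$. The \emph{table} $T$ consists of $m'=\lceil200Sm\rceil$ independent pairs with law $Q_\sigma$.

Given $a$, accept each pair with probability $\varphi(Z-u_a)/(Sg(Z))\le1$. A pair is accepted with overall probability $1/S$, and an accepted $Z$ has law $\mathcal N(u_a,I)$. So the accepted symbols are i.i.d.\ with law $p(2a,\sigma)$. By Chebyshev's inequality, at least $m$ pairs are accepted with probability at least $0.99$. Thus $T$ lets us run the server under $P_{2a,\sigma}$ for every $a$, without knowing $\sigma$.

\paragraph{Step 3: few functionals nearly determine $Q_\sigma$.} Put $\eta=(K/m')^2$ if $K\le m$, and $\eta=1$ otherwise. In both cases $\ln(1/\eta)\le Cq$. Suppose that $K\le m$. Choose $R=C\sqrt q$ so that
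\[
\Pr(\|Z\|>R)+\Pr(\|G\|>R)+e^{-R^2}\le\eta,
\]
and put $D=\lceil15R^2\rceil$. Let $\Lambda(\sigma)$ be the list of the integrals
\[
\int_{\|x\|\le2R}\kappa_\sigma(k\mid x)\,x^\nu\varphi(x)\,dx,
\]
over all symbols $k$ and all monomials $x^\nu$ of degree at most $D$. The map $\Lambda$ is continuous and has $\ell\le CKq^d$ coordinates. We claim that
\begin{equation}\label{eq:tv}
\Lambda(\sigma)=\Lambda(\sigma')\quad\text{implies}\quad\TV(Q_\sigma,Q_{\sigma'})\le\eta.
\end{equation}
Indeed,
\[
Q_\sigma(Y=k\mid Z=z)=e^{-\|z\|^2/2}\int\kappa_\sigma(k\mid x)\,e^{x^Tz}\varphi(x)\,dx.
\]
Let $\|z\|\le R$. Summed over $k$, the region $\|x\|>2R$ contributes at most $\Pr(\|G\|>R)$. Elsewhere $|x^Tz|\le2R^2$, so $e^{x^Tz}$ differs from its Taylor polynomial of degree $D$ by at most $e^{2R^2}(2R^2)^{D+1}/(D+1)!\le e^{-R^2}$. The contribution of the Taylor polynomial is determined by $\Lambda(\sigma)$. So the two conditional laws of $Y$ are within total variation distance $\Pr(\|G\|>R)+e^{-R^2}$, and \eqref{eq:tv} follows.

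\paragraph{Step 4: a prior on one fiber.} If $K\le m$, take $C_2$ so large that $M\ge10^6\ell$. Let $\mathcal F$ be the fiber that Lemma~\ref{lem:waist} provides for the map $\Lambda\circ\clip$. If $K>m$, let $\mathcal F=\R^M$. Draw a standard Gaussian $W\in\R^M$, and let $W'$ be the lexicographically first point of $\mathcal F$ nearest to $W$. Set
\[
\sigma=\clip(W'),\qquad s_a=\operatorname{sign}(W_a).
\]
The $s_a$ are independent fair signs, and $\E\|W-W'\|^2\le10^{-6}M$. Fix $\sigma_0\in\clip(\mathcal F)$. We always have $\TV(Q_\sigma,Q_{\sigma_0})\le\eta$, by \eqref{eq:tv} or because $\eta=1$.

Call $a$ \emph{good} if $s_a\sigma_a\ge0.01$. This holds when $|W_a|\ge0.02$ and $|W_a-W'_a|\le0.01$. So the expected fraction of points that are not good is at most $0.02+10^4\cdot10^{-6}=0.03$.

\paragraph{Step 5: the table carries much information.} Generate $T$ from this random $\sigma$. For each $a$, run the server on the first $m$ accepted symbols, and guess that $s_a$ is the sign of $\hat\theta_1-a_1$. By \eqref{eq:min}, the guess is correct if $a$ is good, enough pairs are accepted, and the server's error is less than $c_0h/100$. Averaged over $a$, the probability of a wrong guess is at most $0.03+0.01+0.1<1/4$. Data processing, the independence of the $s_a$, and Fano's inequality give
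\begin{equation}\label{eq:Ilow}
I(\sigma;T)\ge I(s;T)\ge\sum_aI(s_a;T)\ge M\big(\ln2-H_2(1/4)\big)\ge M/8,
\end{equation}
where $H_2$ is the binary entropy, which is concave.

\paragraph{Step 6: the table carries little information.} Write $T=(\mathbf Z,\mathbf Y)$. The histogram of $\mathbf Y$ is sufficient for $\sigma$, so
\begin{equation}\label{eq:hist}
I(\sigma;\mathbf Y)\le\ln\binom{m'+K}K\le\min\Big\{K\ln\frac{e(m'+K)}K,\ m'\ln\frac{e(m'+K)}{m'}\Big\}\le CK_*bq.
\end{equation}
For $K>m$ we used that $q=1$ and $m\le m'\le Cm$.

It remains to bound $I(\sigma;\mathbf Z\mid\mathbf Y)$. Let $g_\sigma(\cdot\mid k)$ be the density of $Z$ given $Y=k$ under $Q_\sigma$. If $k$ has probability zero, let it be $g$. We first note that
\begin{equation}\label{eq:dens}
g_\sigma(z\mid k)\le1.
\end{equation}
The density of $Z$ given $X=x$ is proportional to $e^{-V}$, where $V(z)=\frac12\dist(z,\mathcal U)^2+\frac12\|z-x\|^2$ has a $2$-Lipschitz gradient. If $z_0$ minimizes $V$, then $V(z)\le V(z_0)+\|z-z_0\|^2$. So this density is at most $\pi^{-d/2}$. Since $g_\sigma(\cdot\mid k)$ is a mixture of such densities, \eqref{eq:dens} follows.

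Define $\tilde g(\cdot\mid k)=(1-\eta)g_{\sigma_0}(\cdot\mid k)+\eta g$, which does not depend on $\sigma$. Then
\[
I(\sigma;\mathbf Z\mid\mathbf Y)\le m'\,\E\,\KL\big(g_\sigma(\cdot\mid Y)\,\|\,\tilde g(\cdot\mid Y)\big).
\]
For $x\ge x'>0$ we have $x\ln(x/x')\le(x-x')(1+\ln(x/x'))$. Together with \eqref{eq:dens} and $\tilde g\ge\eta g$, this gives, for each $k$,
\[
\KL(g_\sigma\|\tilde g)\le\int(g_\sigma-\tilde g)^+\Big(1+\ln\frac1{\eta g}\Big)dz.
\]
Fix $\sigma$ and average over $Y$. Apply the Cauchy--Schwarz inequality, using $(g_\sigma-\tilde g)^+\le g_\sigma$ in the second factor. We obtain
\[
\E_Y\KL(g_\sigma\|\tilde g)\le\big(\E_Y\TV(g_\sigma,\tilde g)\big)^{1/2}\,\Big(\E_{Z\sim g}\Big(1+\ln\frac1{\eta g(Z)}\Big)^2\Big)^{1/2}.
\]
By the triangle inequality, $\E_Y\TV(g_\sigma,g_{\sigma_0})\le2\TV(Q_\sigma,Q_{\sigma_0})\le2\eta$. So the first factor is at most $\sqrt{3\eta}$. The second factor is at most $Cq$, by the formula for $g$ and the bound $\ln(S/\eta)\le Cq$. Hence
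\[
I(\sigma;\mathbf Z\mid\mathbf Y)\le Cm'\sqrt\eta\,q\le CK_*q.
\]
Adding \eqref{eq:hist} gives $I(\sigma;T)\le CK_*bq\le CM/C_2$. For large $C_2$ this contradicts \eqref{eq:Ilow}. Therefore $\err\ge c_0h/100$, and Theorem~\ref{th:lower} is proved.

\section{Proofs of Theorems~\ref{th:const} and~\ref{th:main}}\label{app:final}
For fixed $K$ we have $N\asymp\min(n,\log m)^{d/2}$, and so
\begin{equation}\label{eq:fixedK}
n^{-1/2}N^{-1/d}\asymp\frac1{\sqrt{n\log m}}+\frac1n.
\end{equation}
The lower bounds in Theorem~\ref{th:const} now follow from Proposition~\ref{prop:lower}(a), (b) and Theorem~\ref{th:lower}. The upper bound is Proposition~\ref{prop:const} with $x=3$. For the root mean squared error, take $x=K\log m$. The failure event then contributes at most $Cm^{-K/2}$.

We turn to Theorem~\ref{th:main}. Theorem~\ref{th:lower} gives the second term of the lower bound. If $K\le1+d(\alpha+1)$, Proposition~\ref{prop:lower}(b) gives the first term. Otherwise the first term is at most $m^{-(\alpha+1)/2}\le(mn)^{-1/2}$, and Proposition~\ref{prop:lower}(c) applies.

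For the upper bound there are three cases. If $K_*\ge K_0$, use Proposition~\ref{prop:main} and Markov's inequality. If $K<K_0$, use Theorem~\ref{th:const} and \eqref{eq:fixedK}. If $m<K_0$, then $n$ and $N$ are bounded by constants, and the estimate $\hat\theta=0$ suffices. \hfill$\square$

\end{document}
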